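# Resilient Consensus with Bounded Relay Range: The Price of Holes in the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-hop weighted mean subsequence reduced (MW-MSR) algorithm is optimally resilient when values are relayed over all paths, whereas with one hop it can fail at any level of connectivity. We ask when a relay range independent of the network size is enough. A hole is an independent cycle that is not generated by cycles of length at most $h$. For strongly connected directed networks without holes, we prove that a range depending only on $h$, the maximum degree, and the adversary bound $f$ makes the algorithm succeed whenever any deterministic algorithm does. For undirected networks with at most $b$ holes, we determine the connectivity that guarantees consensus with such a range. It is $\lfloor 3f/2\rfloor+1+bf$ against $f$ malicious nodes (synchronous updates, minimum degree at least $2f$) and $2f+1+bf$ against $f$ Byzantine nodes (at least $3f+1$ nodes). With one less, for each range there is a network on which all memoryless algorithms fail. In the undirected case $O(\sigma fh)$ hops suffice, where $\sigma$ is at most the maximum degree, and at most 5 in unit disk graphs. This order is optimal for $f\ge2$, $\sigma\ge3$, $h\ge6$. Finally, $O((f/\phi)\log(2/\phi))$ hops suffice in every undirected $(2f+1)$-connected network with at least $3f+1$ nodes and vertex expansion $\phi\le1$, whatever its holes and degrees.

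## I. Introduction

The theory of consensus under attacks offers two kinds of guarantees. If agents may exchange information across the whole network, then connectivity decides what is possible. An undirected network of $n$ nodes tolerates $f$ Byzantine nodes exactly when it is $(2f+1)$-connected and $n\ge3f+1$ [2]. It tolerates $f$ malicious nodes, which must send the same data to all neighbors, exactly when it is $(\lfloor3f/2\rfloor+1)$-connected with minimum degree at least $2f$ [3]. Directed versions are given in [4], [5]. If agents only iterate on the values of their direct neighbors, they need the stronger property of robustness [6], [7]. This property can fail at connectivity about $n/2$, and checking it is coNP-complete [8].

Multi-hop relaying lies between these extremes. Su and Vaidya [9] studied it for Byzantine nodes. Yuan and Ishii [1] introduced the MW-MSR algorithm and robustness with $l$ hops for malicious nodes, and later treated Byzantine nodes with delays [10]. These works recover the global conditions once the range $l$ reaches the length of a longest path, at which point the algorithm floods the network.

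Their examples show that the range actually needed varies greatly. The bound in [1] for a cycle is about $n/2$ hops, and the wheel needs about $n/4$ hops although its diameter is two [9]. Yet in the sensor grid simulated in [1], a third hop brings little, and the authors suggest that robustness has already saturated. This raises the question of our paper: which features of a network allow a short range to do the work of flooding?

Earlier answers concern special networks. With one hop, robustness is comparable to connectivity in several random graph models [8], and $r$-robustness follows from edge expansion greater than $r-1$ [11]. Delaunay graphs become robust when direct links are added [12]. For broadcast from a correct source, short relays suffice on lattices [13]. Closest in spirit is the work of Maurer and Tixeuil [14]. They broadcast with short relays in 4-connected planar graphs, provided that the distance between any two Byzantine nodes exceeds the largest face length.

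Our contributions use the number of holes at a scale $h\ge3$ and a local parameter $\sigma$, both defined in Section IV. Let
$$l_0=(4\sigma f+1)(h-1).\tag{1}$$

First, in a strongly connected directed network without holes, MW-MSR with $l\ge l_0$ hops succeeds whenever any deterministic algorithm does (Theorem 5.1).

Second, in an undirected network with at most $b$ holes, the same range suffices under the conditions in Table I (Theorem 6.1). The range depends on neither $n$ nor $b$. For $b=0$, the first two rows are the conditions of [3] and [2], and each hole adds exactly $f$ to them. No threshold in the table can be lowered for any memoryless algorithm of bounded range. The order of $l_0$ is also optimal when $f\ge2$, $\sigma\ge3$, and $h\ge6$ (Theorem 6.2).

**Table I. Thresholds for undirected networks with at most $b$ holes**

| Adversary model | Connectivity threshold $\kappa_b$ | Side condition |
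|---|---|---|
| (M) $f$-total malicious, synchronous | $\lfloor3f/2\rfloor+1+bf$ | minimum degree $\ge2f$ |
| (B) $f$-total Byzantine, bounded delays | $2f+1+bf$ | $n\ge3f+1$ |
| (L) $f$-local Byzantine, bounded delays | $2f+1+2bf$ | $n\ge3f+1$ |

Third, holes cost nothing beyond connectivity $2f+1$ when there is no bottleneck. In an undirected $(2f+1)$-connected network with $n\ge3f+1$, a range depending only on $f$ and the vertex expansion suffices (Theorem 7.1). For malicious nodes, all three results also yield robustness in the sense of [1], with a larger range that is still independent of $n$.

Several tools come from earlier work. Babson and Benjamini [15] and Timár [16] showed that short generating cycles keep the parts of a minimal cut close together. Dvořák et al. [17] used short cycle bases, and also expansion, to test locally whether a given set disconnects a graph. Local separators are studied in [18]. Our problem differs in that every node may suspect a different set, and we must combine these sets without losing anything in the threshold. Our impossibility arguments follow the simulation method of [19], [3], [5].

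Sections II and III describe the model and the algorithm. Section IV introduces holes, and Sections V–VII prove the three results. Section VIII discusses robustness and sensor networks, and Section IX concludes.

## II. Preliminaries and Problem Formulation

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes and no self-loops, where $(j,i)\in\mathcal E$ means that $i$ hears $j$. It is *undirected* if $\mathcal E$ is symmetric. In that case $\kappa$ denotes its vertex connectivity and $\delta\ge\kappa$ its minimum degree.

For $U\subseteq\mathcal V$, let $\partial U$ be the set of nodes outside $U$ that have an edge into $U$. For $i\notin S$, define the ball
$$\mathcal B^r(i,S)=\{j:\ \mathcal G-S\text{ has a path of at most }r\text{ hops from }j\text{ to }i\}.$$
We write $\mathcal N_i^{l-}=\mathcal B^l(i,\emptyset)$.

### B. Multi-hop Communication and Threat Models

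Node $i$ has a real state $x_i[k]$. At time $k$ it holds a set $\mathcal M_i[k]$ of messages, one for each path of at most $l$ hops ending at $i$. A message consists of its path and a value. The trivial path carries $x_i[k]$.

Normal nodes send their states and relay values unchanged. The nodes of an unknown adversary set $\mathcal A$ know the whole execution and may alter any value that they send. As in [1], they cannot alter paths. As in [9], [3], a missing value is replaced by a fixed default, so silence is a special case of lying.

Fix an integer $f\ge1$. We consider three models, and call the sets $\mathcal A$ that a model allows *admissible*.

- **(M)** $|\mathcal A|\le f$, and every node sends the same values to all its out-neighbors.
- **(B)** $|\mathcal A|\le f$, and adversaries may send different values to different neighbors.
- **(L)** As in (B), but only $|\mathcal A\cap\mathcal N_i^{l-}|\le f$ is required, for every normal node $i$ [10].

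Updates in (M) are synchronous. In (B) and (L), our positive results allow any delay bound $\tau\ge0$, in the following sense. Each normal node updates at least once in any $\tau+1$ consecutive steps and otherwise keeps its state. A message held at time $k$ on a path of normal nodes carries the state of its source at some time in $[k-\tau,k]$, where $x[k]=x[0]$ for $k<0$. Our negative results hold already for $\tau=0$.

### C. Resilient Asymptotic Consensus

**Definition 2.1.** An algorithm achieves *resilient asymptotic consensus* if, for all initial states and admissible attacks, the normal states stay in the interval spanned by their initial values (safety) and converge to a common limit (agreement).

We compare MW-MSR with two classes of deterministic algorithms, both of which may depend on the whole graph. An *$l$-hop iterative algorithm* is memoryless and has the form $x_i[k+1]=g_{i,k}(\mathcal M_i[k])$. A *general algorithm* is any synchronous protocol, with unrestricted memory and messages. In model (M), it communicates by local broadcast.

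## III. The MW-MSR Algorithm and Shielded Pairs

A *cover* of a set of messages at node $i$ is a subset of $\mathcal V\setminus\{i\}$ that meets all their paths [9].

**Algorithm 1 (MW-MSR [1]).** To update, node $i$ proceeds as follows.

1. It sorts the messages with values above $x_i[k]$ in decreasing order, and discards the longest initial segment that has a cover of at most $f$ nodes.
2. It does the same with the messages below $x_i[k]$, sorted in increasing order.
3. It sets $x_i[k+1]$ to the average of the remaining values, its own included.

Ties may be broken in any way. We use only two properties of the trimming, together with their mirror images.

- **(P1)** The discarded messages below $x_i[k]$ have a cover of at most $f$ nodes.
- **(P2)** If $c\ge x_i[k]$ and the messages with values above $c$ have a cover of at most $f$ nodes, then all of them are discarded.

The algorithm can stall when two groups of nodes each discard everything that would move them toward the other.

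**Definition 3.1.** Disjoint nonempty sets $W_1,W_2$ form an *$l$-shielded pair* if there are an admissible set $\mathcal A$ disjoint from both and subsets $F_1,F_2\subseteq\mathcal A$ with the following property. For $a=1,2$, each $i\in W_a$ has a set $T_i\not\ni i$ such that
$$|T_i|\le f,\qquad \mathcal B^l(i,F_a\cup T_i)\subseteq W_a .$$
In model (M), we also require $F_1\cap F_2=\emptyset$.

**Lemma 3.1.** *In each model, if there is no $l$-shielded pair, then MW-MSR with $l$ hops achieves resilient asymptotic consensus at a geometric rate.*

For model (B) without delays, this is the sufficient condition of [9]. The proof is the usual contraction argument [6], [1], [10], and is included in the Appendix for completeness.

For $i\in W_a$, we call $S_i=T_i\cup(F_a\cap\mathcal N_i^{l-})$ the *shield* of $i$. In all three models,
$$i\notin S_i,\qquad |S_i|\le2f,\qquad \mathcal B^l(i,S_i)\subseteq W_a.\tag{2}$$

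**Lemma 3.2.** *Let $\mathcal G$ be undirected with $\kappa>2f$, and let $W_1,W_2$ be an $l$-shielded pair. Suppose that $|W_1|>f$, or that $|W_1|\ge|W_2|$ and $n>3f$. Then for all $v\in W_2$ and $0\le r\le l$,*
$$|\mathcal B^r(v,S_v)|\ge1+r(\kappa-2f).$$

*Proof.* Suppose that $\mathcal B^l(v,S_v)=\mathcal V\setminus S_v$. Then $n\le|W_2|+2f$ and $W_1\subseteq S_v$. Since $W_1$ contains no adversary, $W_1\subseteq T_v$, so $|W_1|\le f$. Either hypothesis excludes this.

Hence some node $w\notin S_v$ lies outside the ball. For $1\le r\le l$, the nodes at distance exactly $r$ from $v$ in $\mathcal G-S_v$, together with $S_v$, separate $v$ from $w$. There are therefore at least $\kappa-2f$ of them. ∎

## IV. Holes of a Network

Fix an integer $h\ge3$. A *short cycle* is a directed cycle with at most $h$ edges. Two opposite edges count as a short cycle.

**Definition 4.1.** A function $\omega:\mathcal E\to\mathbb R$ is *closed* if it sums to zero on every short cycle. It is a *gradient* if $\omega(u,v)=\pi(v)-\pi(u)$ for some potential $\pi:\mathcal V\to\mathbb R$. The *number of holes* $b_h(\mathcal G)$ is the dimension of the space of closed functions modulo gradients.

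In an undirected graph, closed functions are antisymmetric, and $b_h$ is the codimension of the span of the short cycles in the real cycle space. Thus a cycle longer than $h$ has one hole. A connected plane graph has at most as many holes as it has bounded faces longer than $h$. For $h=3$, we obtain the first Betti number of the clique complex, which is used to detect coverage holes in sensor networks [20].

**Definition 4.2.** The *spread* $\sigma$ of an undirected graph is the largest number of pairwise nonadjacent neighbors of one node. For other directed graphs, it is the largest size of a set of nodes that all lie on short cycles through one common node, with no two of them joined by edges in both directions.

In the undirected case, $\sigma$ is at most the maximum degree. In general, it is bounded in terms of $h$ and the maximum degree.

The next lemma turns a shield into a closed function. The function behaves like the boundary of a cut on short cycles, even though the shield need not disconnect the graph.

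**Lemma 4.1.** *Let $\mathcal G$ be strongly connected, with every edge on a short cycle. Let $|S|\le2f$, $i\notin S$, $l\ge l_0$, and $B=\mathcal B^l(i,S)$. There is a closed function $\omega:\mathcal E\to\{-1,0,1\}$ such that:*

1. *if $\omega(u,v)=1$, then $u\in S$ and $v\in B$;*
2. *if $\omega(u,v)=-1$, then $u\in B$;*
3. *for $o\notin B$, we have $\omega(o,i)=1$ and $\omega(i,o)=-1$ whenever these edges exist.*

*Proof.* Let $\Sigma$ be the set of nodes on short cycles that meet $S\cup\{i\}$. It contains $i$ and all its in- and out-neighbors. A *chain* is a sequence $u_0=i,u_1,\dots,u_p$ in $\Sigma\setminus S$ with $u_{j+1}\in\mathcal B^{h-1}(u_j,S)$ for all $j<p$. Let $X$ be the set of last nodes of chains, including $i$.

We first show that $X\subseteq B$. Take a shortest chain ending at a given node. Then
$$u_k\notin\mathcal B^{h-1}(u_j,S)\qquad\text{for }k\ge j+2.\tag{3}$$
For $j\ge2$, the node $u_j$ lies on a short cycle meeting $S$. Otherwise it would lie on a short cycle through $i$ that avoids $S$, contrary to (3).

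If $\mathcal G$ is not undirected, then (3) shows that $u_2,u_4,\dots$ are distinct and that no two are joined in both directions. Hence $\lfloor p/2\rfloor\le\sigma|S|$.

If $\mathcal G$ is undirected, follow the cycle of $u_j$ toward its nearest node in $S$. This gives a neighbor $y_j$ of $S$ within $h/2-1$ hops of $u_j$ in $\mathcal G-S$. By (3), the nodes $y_2,y_4,\dots$ are distinct and pairwise nonadjacent. Again $\lfloor p/2\rfloor\le\sigma|S|$.

In both cases $p\le4\sigma f+1$, so $X\subseteq B$ by (1). Now define
$$\omega(u,v)=\begin{cases}\mathbf 1_X(v)-\mathbf 1_X(u)&\text{if }u,v\in\Sigma,\\0&\text{otherwise.}\end{cases}$$
A short cycle that meets $S$ lies in $\Sigma$, so the sum of $\omega$ along it telescopes. On a short cycle that avoids $S$, every node reaches every other within $h-1$ hops in $\mathcal G-S$. Its nodes in $\Sigma$ are therefore all in $X$ or all outside $X$, and $\omega$ vanishes on it. Thus $\omega$ is closed.

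If $\omega(u,v)=1$, then $v\in X$ and $u\in\Sigma\setminus X$. This forces $u\in S$, since otherwise $u$ would extend a chain ending at $v$. The remaining claims follow from $i\in X\subseteq B$. ∎

## V. Directed Networks without Holes

Our first main result shows that, in the absence of holes, neither a longer range nor memory increases resilience.

**Theorem 5.1.** *Let $\mathcal G$ be a strongly connected directed graph with $b_h(\mathcal G)=0$, and let $l\ge l_0$. In each of the models (M), (B), and (L), the following are equivalent:*

1. *some general algorithm achieves resilient asymptotic consensus;*
2. *there is no $l$-shielded pair;*
3. *MW-MSR with $l$ hops achieves resilient asymptotic consensus.*

*Proof.* Lemma 3.1 gives 2 ⇒ 3, and 3 ⇒ 1 is immediate. For 1 ⇒ 2, let $W_1,W_2$ be an $l$-shielded pair. We build two global cuts and then use them to defeat every general algorithm.

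*(Construction of the cuts)* Every edge lies on a short cycle. Otherwise its indicator function would be closed, and it is not a gradient because the edge lies on some directed cycle. So Lemma 4.1 applies.

Ignoring directions, take a shortest path $P$ from $W_1$ to $W_2$. Its ends are $i_1\in W_1$ and $i_2\in W_2$, and its other nodes lie in neither set. Put $B_a=\mathcal B^l(i_a,S_{i_a})\subseteq W_a$.

Since $b_h=0$, the function that Lemma 4.1 gives for $(i_a,S_{i_a})$ has a potential $\pi_a$. We normalize it by $\pi_a(i_a)=1$. Properties 1 and 2 of the lemma say:

> $(*)$ If $\pi_a$ differs at the ends of an edge, then the end with the larger value is in $B_a$. If this end is the head, then the tail is in $S_{i_a}$.

By property 3, $\pi_1=0$ at the node of $P$ next to $i_1$. By $(*)$, $\pi_1$ does not change along edges that avoid $W_1$. Hence $\pi_1=0$ at $i_2$, on all of $B_2$, and at every adversary adjacent to $B_2$. The same holds with the indices exchanged.

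Let $U_a$ be the component of $i_a$, ignoring directions, in the subgraph induced by $\{\pi_a\ge1\}$. By $(*)$, every edge with exactly one end in $U_a$ has that end in $B_a$, and $\partial U_a\subseteq S_{i_a}$. The set $U_1$ is connected, contains $i_1\notin U_2$, and avoids $B_2$. It follows that $U_1\cap U_2=\emptyset$.

Split the boundaries as
$$T_a'=\partial U_a\cap T_{i_a},\qquad F_a'=\partial U_a\setminus T_{i_a}\subseteq F_a .$$
The nodes of $F_2'$ are adversaries adjacent to $B_2$, so they lie outside $U_1$. Likewise, $F_1'$ avoids $U_2$. Thus $F_1'\cup F_2'$ is disjoint from $U_1\cup U_2$.

*(The attack)* Fix a general algorithm that satisfies safety, and let $c_1=1$ and $c_2=0$. We define three executions together.

- In $E_a$, for $a=1,2$, the adversary set is $T_a'$ and all normal nodes start at $c_a$. The nodes of $T_a'$ send what they send in $E$.
- In $E$, the adversary set is $\mathcal A$ and the nodes of $U_a$ start at $c_a$. All nodes outside $F_1'\cup F_2'$ follow the algorithm. The nodes of $F_a'$ send to $U_a$ what they send in $E_a$.

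In model (M), the nodes of $F_a'$ broadcast these messages, which is consistent because $F_1'\cap F_2'=\emptyset$. Anything left unspecified is arbitrary.

The definition is not circular. In each round, earlier rounds determine the messages of all nodes that follow the algorithm. These determine the messages of $F_1'\cup F_2'$ in $E$, and then those of $T_a'$ in $E_a$.

Since $\partial U_a=F_a'\cup T_a'$, induction on the rounds shows that $U_a$ receives the same messages in $E$ as in $E_a$. As $|T_a'|\le f$, the execution $E_a$ is admissible, and safety keeps $U_a$ at $c_a$. So the normal nodes $i_1$ and $i_2$ remain at 1 and 0 in $E$, and agreement fails. ∎

## VI. Undirected Networks with Holes

### A. The Connectivity Threshold

When holes are present, the closed function of one shield may have no potential. However, among $b+1$ such functions some nontrivial combination has one. This is the source of the term $bf$.

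Write the thresholds of Table I as
$$\kappa_b=f_0+(b+1)f_1+1,$$
where $(f_0,f_1)$ equals $(\lfloor f/2\rfloor,f)$ in (M), $(f,f)$ in (B), and $(0,2f)$ in (L).

**Theorem 6.1.** *Let $\mathcal G$ be undirected with $b_h(\mathcal G)\le b$ and $\kappa\ge\kappa_b$. Assume $\delta\ge2f$ in model (M), and $n\ge3f+1$ in models (B) and (L). If $l\ge l_0$, then there is no $l$-shielded pair, and MW-MSR with $l$ hops achieves resilient asymptotic consensus.*

*Proof.* Suppose that $W_1,W_2$ is an $l$-shielded pair. Number the sets so that $|F_1|\le\lfloor f/2\rfloor$ in (M), and $|W_1|\ge|W_2|$ in (B) and (L). Put $F=F_1$ in (M) and (B), and $F=\emptyset$ in (L). Then
$$|F|\le f_0,\qquad |S_i\setminus F|\le f_1\quad\text{for }i\in W_1.$$

Fix $v\in W_2$, and let $K$ be its component in $\mathcal G-W_1-F$. We claim that
$$|W_1|>bf_1,\qquad |K|>(b+1)f_1.\tag{4}$$
All neighbors of a node $i\in W_1$ lie in $W_1\cup S_i$. Hence $|W_1|>\kappa-f_0-f_1>bf_1$.

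For the second bound, consider first model (M) with $b=0$. The node $v$ has at least $f$ neighbors outside $T_v$. They lie in $W_2\cup F_2$ and hence in $K$, so $|K|>f$. In every other case $\kappa>2f$, and Lemma 3.2 applies. For (M), its hypothesis follows from the first bound in (4). Since $K\supseteq\mathcal B^l(v,S_v)$ and $l>2f$,
$$|K|>(2f+1)(\kappa-2f)\ge\kappa>(b+1)f_1 .$$
This proves (4).

Next, we choose nodes $i_0,\dots,i_b\in W_1$ in turn, setting
$$Y_{-1}=F,\qquad Y_k=Y_{k-1}\cup S_{i_k}.$$
Whatever the choices, $|Y_k\setminus F|\le(k+1)f_1$. So $|Y_k|<\kappa$, and $\mathcal G-Y_k$ is connected for all $k\le b$.

By (4), $\mathcal G-Y_{k-1}$ contains a node of $K$ and a node of $W_1$, and hence a path between them. Let $(o_k,i_k)$ be the first edge on which this path leaves $K$. By the definition of $K$,
$$o_k\in K,\qquad i_k\in W_1,\qquad o_k,i_k\notin Y_{k-1}.$$

Let $\omega_k$ be the closed function of Lemma 4.1 for $(i_k,S_{i_k})$. It is antisymmetric, so by property 1 it is nonzero only on edges between $S_{i_k}$ and $W_1$. Together with property 3, this gives
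$$\omega_k(o_k,i_k)=1,\qquad \omega_j(o_k,i_k)=0\quad\text{for }j<k.\tag{5}$$

Since $b_h\le b$, there are $k\le b$ and coefficients with $\lambda_k\ne0$ such that $\sum_{j=0}^k\lambda_j\omega_j$ is the gradient of a potential $\pi$. This sum vanishes on the edges of $\mathcal G-Y_k$ and on the edges inside $K$. Both subgraphs are connected, and they share a node by (4). Thus $\pi$ is constant on their union.

The union contains $o_k\in K$ and $i_k\notin Y_k$. But (5) gives $\pi(i_k)-\pi(o_k)=\lambda_k\ne0$, a contradiction. Lemma 3.1 completes the proof. ∎

### B. Tightness of the Threshold and the Range

**Theorem 6.2.** *The following statements hold in each of the three models.*

*(a) For all $f,l\ge1$ and $b\ge0$, there are undirected graphs with $b_3\le b$, spread at most 3, arbitrarily large minimum degree, and $\kappa=\kappa_b-1$, on which no $l$-hop iterative algorithm achieves resilient asymptotic consensus.*

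*(b) For all $f\ge2$, $\sigma\ge3$, and $h\ge6$, there are undirected graphs with $b_h=0$, spread at most $\sigma$, and arbitrarily large connectivity, on which no $l$-hop iterative algorithm with $l\le\sigma fh/84$ achieves it.*

*Proof.* We begin with an observation about an iterative algorithm that satisfies safety. Let $T\not\ni i$ consist of at most $f$ nodes, each sending the same values to all its neighbors. Suppose that every message in $\mathcal M_i[k]$ carries the value sent along its path by the last node of $T$ on it, or the value $c$ if the path avoids $T$. Then
$$x_i[k+1]=c.\tag{6}$$
Indeed, $i$ can receive the same messages at time $k$ when $T$ is the adversary set and all normal nodes start at $c$.

Both examples are built from a graph $H$ consisting of two disjoint paths, the *rails*, and pairwise nonadjacent *gates*, each joined to both rails. Replace each rail vertex by a clique of $N$ nodes, and gate $j$ by a clique $Q_j$. Join two cliques completely whenever the original vertices are adjacent. Call the result $\mathcal G$, and let $U_1,U_2$ be its rails.

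Take $N\ge\sum_j|Q_j|$. Then $\delta\ge N$ and $\kappa=\sum_j|Q_j|$, because deleting fewer nodes leaves a node in every rail clique and in some gate. The spread is at most the maximum degree of $H$.

Moreover, $b_h(\mathcal G)\le b_h(H)$. To see this, choose a representative $\bar u$ for the clique of each node $u$, so that the representatives form a copy of $H$. If a closed function $\omega$ has a potential $\pi$ on this copy, extend it by $\pi(u)=\pi(\bar u)+\omega(\bar u,u)$ for $u\ne\bar u$. For an edge $(u,v)$, the nodes $u,v,\bar u,\bar v$ form a clique. Since $\omega$ sums to zero on triangles, $\omega(u,v)=\pi(v)-\pi(u)$.

In both parts, $U_1$ starts at $c_1=1$ and $U_2$ starts at $c_2=0$.

*(a)* Use $b+1$ gates. Join gate $j$, for $0\le j\le b$, to position $j(2l+1)$ of both rails. Then $H$ has $b$ independent cycles, and no node is within $l$ hops of two gates. Let $|Q_0|=f_0+f_1$ and $|Q_j|=f_1$ for $j\ge1$, so that $\kappa=\kappa_b-1$.

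Choose the adversary set $F_1\cup F_2$ as follows.

- In (M), $F_1$ and $F_2$ are disjoint subsets of $Q_0$ of size $\lfloor f/2\rfloor$.
- In (B), $F_1=F_2$ consists of $f$ nodes of $Q_0$.
- In (L), $F_1=F_2$ consists of $f$ nodes from every gate.

Let $R_a$ be the set of gate nodes outside $F_a$. It has exactly $f$ nodes in each gate.

For a path ending at $u\in F_a$, the node $u$ sends to $U_a$ the value sent along that path by its last node in $R_a$, or $c_a$ if there is none. In (M), it broadcasts this value. The rule is well defined by induction on the path length.

Any path that enters $U_a$ does so from $F_a$ or $R_a$. So while $U_a$ holds $c_a$, the observation applies to each $i\in U_a$ with $T=R_a\cap\mathcal N_i^{l-}$. By (6), the rails never move.

*(b)* Let $s=\lfloor\sigma/2\rfloor$ and $q=\lfloor h/2\rfloor-2$. Use $N$ gates of one node each. Join gate $j$, for $0\le j<N$, to the positions $q(js+r)$, $0\le r<s$, of both rails. Then $H$ has maximum degree at most $\sigma$. Drawn with the gates between the rails, its bounded faces have length $q+2$ or $2q+4\le h$. Hence $b_h=0$ and $\kappa=N$.

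No adversary is needed. For $i\in U_a$, let $T$ be the set of gates attached within $l-1$ positions of $i$. A path of at most $l$ hops to $i$ either stays in $U_a$ or has its last gate in $T$. Attachment points of $f+1$ different gates span more than $qs(f-1)$ positions, and
$$qs(f-1)\ge\frac h7\cdot\frac\sigma3\cdot\frac f2\ge2l .$$
Thus $|T|\le f$, and (6) again keeps both rails fixed. ∎

Since $b_h\le b_3$, part (a) shows that the thresholds are sharp at every scale $h$. They are worst-case thresholds, so an individual network may need less connectivity. The next section gives a large class of such networks.

## VII. Undirected Networks without Bottlenecks

An undirected graph has *vertex expansion* $\phi\in(0,1]$ if $|\partial U|\ge\phi|U|$ whenever $|U|\le n/2$. Such a graph may have a number of holes proportional to $n$, so we need a different argument.

We use the set-pair inequality of Bollobás [21]. Let $(A_j,C_j)$, $1\le j\le m$, be pairs of sets with $|A_j|\le p$ and $|C_j|\le q$, such that $A_j\cap C_k=\emptyset$ exactly when $j=k$. Then $m\le\binom{p+q}{q}$.

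**Theorem 7.1.** *Let $\mathcal G$ be undirected with $\kappa\ge2f+1$, $n\ge3f+1$, and vertex expansion $\phi\in(0,1]$. If*
$$l\ge\frac{8f}{\phi}\log_2\frac{32}{\phi},$$
*then in each of the three models there is no $l$-shielded pair, and MW-MSR with $l$ hops achieves resilient asymptotic consensus.*

*Proof.* Let $W$ be the smaller set of an $l$-shielded pair, so that $|W|\le n/2$. Put
$$s=2f,\quad \lambda=\log_2\frac1\phi,\quad r_0=\Big\lceil\frac{s+1}\phi\Big\rceil,\quad r=\Big\lceil\frac{s(8+2\lambda)}\phi\Big\rceil .$$
Then $2r+1\le2s(10+2\lambda)/\phi\le l$ and $\phi(r-r_0)\ge s(6+2\lambda)$.

We first show that the shielded balls are large. For $i\in W$, write $\beta_j=|\mathcal B^j(i,S_i)|$. Lemma 3.2 gives $\beta_{r_0}\ge(s+1)/\phi$. For $j<l$, expansion and (2) give $\beta_{j+1}\ge(1+\phi)\beta_j-s$, that is,
$$\beta_{j+1}-s/\phi\ge(1+\phi)(\beta_j-s/\phi).$$
Since $1+\phi\ge2^\phi$, we obtain
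$$\beta_r\ge\phi^{-1}2^{\phi(r-r_0)}\ge\phi^{-1}(64/\phi^2)^s .$$

For each $o\in\partial W$, choose a neighbor $i(o)\in W$. By (2), $o\in S_{i(o)}$. The balls $\mathcal B^r(i(o),S_{i(o)})$ all lie in $W$, and there are at least $\phi|W|$ indices $o$. Hence some node $z$ belongs to the balls of an index set $I\subseteq\partial W$ with
$$|I|\ge(64/\phi^2)^s.\tag{7}$$

We now show that so many balls cannot overlap. For $o\in I$, let $A_o$ consist of $o$ and the nodes of a shortest path from $i(o)$ to $z$ in $\mathcal G-S_{i(o)}$. Let $C_o=S_{i(o)}\setminus\{o\}$. Then $|A_o|\le r+2$, $|C_o|\le s-1$, and $A_o\cap C_o=\emptyset$.

For distinct $o,o'\in I$, walk from $o'$ through $A_{o'}$ to $z$, and then through $A_o$ to $i(o)$. This walk starts outside $W$ and has at most $2r+1\le l$ hops, so it meets $S_{i(o)}$ by (2). Its second part avoids $S_{i(o)}$. Its first part avoids $o$, because $A_{o'}\setminus\{o'\}\subseteq W$. Therefore $A_{o'}\cap C_o\ne\emptyset$.

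The set-pair inequality now yields
$$|I|\le\binom{r+s+1}{s-1}\le\binom{r+s+1}{s}\le\Big(\frac{3(r+s+1)}s\Big)^s\le\Big(\frac{30+6\lambda}\phi\Big)^s .$$
Since $30+6\lambda<64\cdot2^\lambda=64/\phi$, this contradicts (7). Lemma 3.1 completes the proof. ∎

**Remark 7.1.** For MW-MSR in model (B), the bound is optimal up to its logarithmic factor. We adapt the wheel of [9]. For $l\ge f$, join a cycle of $4l$ nodes completely to a clique of $2f-1$ hubs. Then $\kappa=2f+1$ and $n<6l$, so the graph has vertex expansion $\phi=2f/(3l)$.

Start the two halves of the cycle at 1 and 0. Let $f$ Byzantine hubs send each half only its own value. At a cycle node, all differing values are covered by the other $f-1$ hubs and the nearer end of the other half. By (P2), neither half moves, although $l=2f/(3\phi)$.

## VIII. Discussions on Robustness and Sensor Networks

### A. From Connectivity to Robustness with $l$ Hops

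We recall the notion introduced in [1]. Given a set $F$ with $|F|\le f$ and disjoint nonempty sets $V_1,V_2$, let $Z_a$ be the set of nodes $i\in V_a$ that have $f+1$ paths of at most $l$ hops from outside $V_a$, sharing only $i$ and with no internal node in $F$. The graph is *$(f+1,f+1)$-robust with $l$ hops* if, for all such choices, $Z_1=V_1$, or $Z_2=V_2$, or $|Z_1|+|Z_2|>f$.

This notion counts independent paths, while shields are covers. The two can differ when path lengths are bounded [22], so we enlarge the range to pass from one to the other.

**Proposition 8.1.** *Let $l\ge2f$. If a directed graph has no $l$-shielded pair in model (M), then it is $(f+1,f+1)$-robust with $l'=((f+1)l+1)^{f+1}$ hops.*

*Proof.* Suppose that $F,V_1,V_2$ violate robustness with $l'$ hops. Fix $a$ and put $F_a=F\cap V_a$. Let $Z(t)$ be the set of nodes $i\in V_a$ for which no set $T\not\ni i$ with $|T|\le f$ satisfies
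$$\mathcal B^t\big(i,(F_a\setminus\{i\})\cup T\big)\subseteq V_a .$$
These sets increase with $t$.

We claim that $Z(t)\subseteq Z_a$ for $t\le(f+1)l$. Let $i\in Z(t)$. For each such $T$, there is a path $P_T$ of at most $t$ hops from outside $V_a$ to $i$ that avoids $T$ and has its internal nodes in $V_a\setminus F$. Select $P_\emptyset$. Whenever $P_T$ is selected and $|T|<f$, also select $P_{T\cup\{u\}}$ for every $u\ne i$ on $P_T$.

The union of the selected paths has at most $t+\dots+t^{f+1}\le l'$ nodes besides $i$. Any set of at most $f$ nodes other than $i$ misses a selected path, as we see by repeatedly choosing $u$ in that set. By Menger's theorem, the union contains the $f+1$ paths required for $i\in Z_a$. This proves the claim.

Since $|Z_a|\le f$, there is $t\in\{0,l,\dots,fl\}$ with $Z(t)=Z(t+l)$. Put $W_a=V_a\setminus(F\cup Z(t))$. Each $i\in W_a$ has a set $T_i\not\ni i$ of at most $f$ nodes with $\mathcal B^{t+l}(i,F_a\cup T_i)\subseteq V_a$. Every $j\in\mathcal B^l(i,F_a\cup T_i)$ then satisfies $\mathcal B^t(j,F_a\cup T_i)\subseteq V_a$, and so lies in $W_a$.

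If this $W_a$ is empty, then $|V_a|\le2f\le l$, and we redefine it. Pick $i\in V_a\setminus Z_a$ and remove $i$ from $F_a$. As $i\notin Z(l)$, there is a set $T$ of at most $f$ nodes with $W_a:=\mathcal B^l(i,F_a\cup T)\subseteq V_a$. This ball has at most $l$ nodes, so it has stopped growing. Hence $T$ serves as $T_j$ for all $j\in W_a$.

In either case, $W_1,W_2$ form an $l$-shielded pair with $\mathcal A=F_1\cup F_2$, a contradiction. ∎

**Corollary 8.1.** *An undirected graph with $b_h=0$ is $(f+1,f+1)$-robust with $((f+1)l_0+1)^{f+1}$ hops if and only if $\delta\ge2f$ and $\kappa\ge\lfloor3f/2\rfloor+1$.*

*Proof.* Sufficiency follows from Theorem 6.1 and Proposition 8.1. Conversely, robustness with any number of hops implies condition NC of [5], by [1, Sec. VII]. That condition makes binary consensus solvable under local broadcast [5], which requires the two inequalities [3]. ∎

### B. Wireless Sensor Networks

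Place the nodes in the plane, and join two of them when their distance is at most $\rho$. Among any six neighbors of a node, two are adjacent, so $\sigma\le5$.

The *shadow* of this network is the union of its links and of the filled triangles spanned by mutually adjacent nodes. For a connected network, the natural map from the clique complex onto the shadow induces an isomorphism of fundamental groups [23]. Hence $b_3$ is the number of bounded regions outside the shadow, that is, the number of holes visible in the plane. Theorem 6.1 with $h=3$ gives the following.

**Corollary 8.2.** *Suppose that a unit disk graph has $b$ holes in its shadow and satisfies a row of Table I. Then MW-MSR with $l\ge40f+2$ hops achieves resilient asymptotic consensus in the corresponding model.*

For the square grid simulated in [1], the shadow is the whole square once $\rho\ge\sqrt2$. Thus $40f+2$ hops attain the optimal $f$-total resilience for all such radii and all grid sizes. This proves that the saturation observed there occurs at a range independent of the grid size. It does not establish the value two suggested by the simulations.

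For fixed $h$ and bounded degree, all hypotheses of Theorem 6.1 can be checked in polynomial time. With $l=l_0$, each node then handles a number of messages per step that is independent of $n$, although exponential in $l$. Under the same conditions, model (L) allows a number of well-spread adversaries proportional to $n$.

## IX. Conclusion

We have shown that bounded-range MW-MSR is optimally resilient in strongly connected networks of bounded spread without holes. In undirected networks, each hole raises the worst-case connectivity requirement by exactly $f$ in the $f$-total models. Together, Theorems 6.1 and 7.1 show that an undirected $(2f+1)$-connected network of bounded spread with $n\ge3f+1$ needs long relays only if it has both a large hole and a bottleneck.

Three questions remain open: the threshold for directed networks with holes, the need for the logarithm in Theorem 7.1, and the best constant in $l_0$.

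## Appendix: Proof of Lemma 3.1

Let $M[k]$ and $m[k]$ be the largest and smallest normal states over the times $k-\tau,\dots,k$. At a normal node $i$, the messages with values above $M[k]$ are covered by $\mathcal A\cap\mathcal N_i^{l-}$, so (P2) discards them. The same holds below $m[k]$. Thus $M[k]$ is nonincreasing and $m[k]$ is nondecreasing, which proves safety.

Fix $k_0$ with $M=M[k_0]>m=m[k_0]$. Let $d=(M-m)/2$, and let $\gamma$ be the reciprocal of the largest number of messages that a node holds. Define the disjoint sets
$$W_1(t)=\{i\notin\mathcal A:\ x_i[k_0+t]>M-\gamma^td\},$$
$$W_2(t)=\{i\notin\mathcal A:\ x_i[k_0+t]<m+\gamma^td\}.$$
If a node's average at time $k_0+t$ includes a value at most $M-\gamma^td$, then its new state is at most $M-\gamma^{t+1}d$. Every node includes or keeps its own state, so $W_1(t+1)\subseteq W_1(t)$. The same holds for $W_2$.

Suppose that both sets are nonempty and constant for $t_0\le t\le t_0+2\tau+1$, with values $W_1,W_2$. Each $i\in W_1$ updates at some time $k_0+t$ with $t_0+\tau\le t\le t_0+2\tau$. Consider the paths of at most $l$ hops to $i$ that start at a normal node outside $W_1$ and then stay in $W_1$. Their values are at most $M-\gamma^td<x_i[k_0+t]$. Since $i$ remains in $W_1$, it discards them all. By (P1), they have a cover $T_i$ of at most $f$ nodes.

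In (B) and (L), take $F_1=F_2=\mathcal A$. Then $\mathcal B^l(i,F_1\cup T_i)\subseteq W_1$, since a path from outside $W_1$ would end in a segment of the kind just covered.

In (M), we have $\tau=0$ and $t=t_0$. Let $F_1$ consist of the adversaries that broadcast an own value above $(M+m)/2$ at this time, and let $F_2=\mathcal A\setminus F_1$. An adversary outside $F_1$ announces at most $M-d\le M-\gamma^td$. It can therefore be included among the sources above, and the same inclusion follows.

The argument for $W_2$ is symmetric, so $W_1,W_2$ would be an $l$-shielded pair. Hence $|W_1(t)|+|W_2(t)|$ decreases within every $2\tau+1$ steps while both sets are nonempty, and one of them is empty from $t=n(2\tau+1)$ on. With $k_1=n(2\tau+1)+\tau$, we obtain
$$M[k_0+k_1]-m[k_0+k_1]\le\big(1-\gamma^{k_1}/2\big)(M-m).$$
As $k_0$ is arbitrary, the normal states converge geometrically to a common limit. ∎
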